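# The Mixing Threshold and Sharp Rates of Asymptotic Normality of the Frequency Polygon under Size-Dependent Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the frequency polygon at a point of positive density, for an identically distributed random field on $Z^N$ whose marginal density has a bounded derivative and whose two-site conditional densities are bounded. The field is observed at the $n$ sites of a rectangle with comparable sides, and the bin width satisfies $b\to0$ and $nb\to\infty$. Sets of sizes $s,t$ at distance $r$ are assumed to have mixing coefficient $O((s+t+1)^kr^{-\theta})$, where $k\ge1$ and $\theta>2N$. We prove that asymptotic normality holds uniformly over such fields if and only if $\theta>kN$, whatever the bin width. If also $\theta\ge6N$, the worst-case Kolmogorov error has the exact order
$$(nb)^{-1/2}+b^{1-2N/\theta}+n^{-(\theta-kN)/(2\theta+N)}.$$
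The lower bound for the last term uses non-stationary fields, while the threshold is sharp for stationary fields too. For the size factor $\min\{s,t\}$, we find the exact worst-case order for every $\theta>2N$.

## Keywords

Frequency Polygon, Berry-Esseen Bound, Mixing Random Field, Stein's Method, Lower Bound

## 1. Introduction

Let $\{X_i:i\in Z^N\}$ be real random variables with a common density $f$. Stationarity is assumed only where stated. For $\mathbf n=(n_1,\dots,n_N)$, put $\Lambda=\prod_{l=1}^N\{1,\dots,n_l\}$ and $n=n_1\cdots n_N$. Limits are taken as $\min_l n_l\to\infty$ with the ratios $n_l/n_{l'}$ bounded. Distances are measured in the maximum norm $|\cdot|$; the Euclidean norm would change only constants.

For finite sets $S,S'\subset Z^N$, let $\alpha(S,S')$ be the supremum of $|P(AB)-P(A)P(B)|$ over $A\in\sigma(X_i:i\in S)$ and $B\in\sigma(X_i:i\in S')$. Writing $|S|$ for cardinality, we consider the condition
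$$\alpha(S,S')\le h(|S|,|S'|)\,\varphi(\operatorname{dist}(S,S')).\tag{1}$$
The case $h\equiv1$ is strong mixing. Two weaker conditions, which go back to Neaderhouser [3] and Takahata [4], are
$$h(s,t)=\min\{s,t\}\tag{2}$$
and, for some $k\ge1$,
$$h(s,t)=(s+t+1)^k.\tag{3}$$
Condition (3) is the weakest of the three. It says nothing about two sets that are large compared with their distance.

The basic theory of the frequency polygon is due to Scott [5]. For random fields, Carbon [6] found the optimal bin width, which has order $n^{-1/5}$. Carbon *et al.* [2] proved asymptotic normality under (2) or (3), with conditions linking the bin width to the mixing rate. El Machkouri [7] removed this link when the coefficient between one site and arbitrarily large sets decays fast enough. His result covers (2) but not (3).

The closest work is that of Yang *et al.* [1]. For bin width $n^{-\nu}$ and $\varphi(r)=O(r^{-\theta})$, they state the Berry-Esseen rate
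$$n^{-(1-\nu)(1-\varepsilon)/(2(1+3N))},\qquad 0<\varepsilon<1,\tag{4}$$
under lower bounds on $\theta$ that depend on $\varepsilon$. Under (3), these require at least $\theta>N(1+\nu+4k)/(1-\nu)$. Related bounds were given by Chen and Shao [9] for locally dependent variables, by El Machkouri [8] for kernel estimators under physical dependence, and by Liu and Austern [10] for mixing fields in Wasserstein distances.

This paper shows that, under (3) and the standing assumptions (A1) and (A2) below, the exact condition for uniform asymptotic normality is $\theta>kN$. It also determines the best possible uniform rate, under (3) when in addition $\theta\ge6N$, and under (2) for all $\theta>2N$.

We use Stein's method [11], which was applied to mixing fields in [4], and control the Stein kernel through its variance in the spirit of [9]. The main step is a decomposition over dyadic cubes, with a truncation level that grows with the scale. Under (2) we combine Chen's leave-one-out argument [13] with the ordering of sites by distance used in [12] and [7]. One lower bound builds on the known fact that independence of any fixed order does not imply a central limit theorem; see Bradley and Pruss [14].

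Section 2 states the results, Section 3 collects the lemmas, and Section 4 contains the proofs. The positive constants $c,C$ do not depend on $\mathbf n$ or $b$. They depend on the field only through $f$ and the constants in the assumptions. All statements are for sufficiently large $n$.

## 2. Main Results

Let $b=b_{\mathbf n}\to0$ with $\lambda=nb\to\infty$, and let $I_l=[(l-1)b,lb)$. Fix $x$ with $f(x)>0$. Choose $l$ with $x\in[(l-\frac12)b,(l+\frac12)b)$, and put $w=\frac12+l-x/b$. The frequency polygon is
$$f_{\mathbf n}(x)=\frac1{nb}\sum_{i\in\Lambda}Y_i,\qquad Y_i=w\mathbf 1(X_i\in I_l)+(1-w)\mathbf 1(X_i\in I_{l+1}).$$
Apart from dropping stationarity, we keep the assumptions of [1].

**Assumption (A1)** The density $f$ has a bounded derivative. For $i\ne j$, the conditional density of $X_j$ given $X_i$ is at most $M$.

**Assumption (A2)** Condition (1) holds with $\varphi(r)=K\max\{1,r\}^{-\theta}$, where $\theta>2N$.

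Write $a=\theta/N$ and $\sigma_{\mathbf n}^2=(w^2+(1-w)^2)f(x)$. Define
$$S_{\mathbf n}=\frac{\sqrt\lambda\,(f_{\mathbf n}(x)-Ef_{\mathbf n}(x))}{\sigma_{\mathbf n}},\qquad S_{\mathbf n}^*=\frac{S_{\mathbf n}}{\sqrt{\operatorname{Var}S_{\mathbf n}}}.$$
Let $d(U,V)=\sup_u|P(U\le u)-P(V\le u)|$, let $Z$ be standard normal, and put
$$\Delta_{\mathbf n}=d(S_{\mathbf n},Z),\qquad\Delta^*_{\mathbf n}=d(S^*_{\mathbf n},Z).$$
The quantity studied in [1] is $\Delta_{\mathbf n}$.

**Proposition 1.** *Under (A1) and (A2), $\operatorname{Var}S_{\mathbf n}=1+O(b^{1-2/a})$. Consequently $|\Delta_{\mathbf n}-\Delta^*_{\mathbf n}|\le Cb^{1-2/a}$.*

Set $\omega=1$ if $a\ge6$, and $\omega=6/a$ if $3<a<6$. If $2<a\le3$, let $\omega$ be any fixed number greater than $2/(a-2)$.

**Theorem 1.** *Assume (A1), (A2) and (3), with $\theta>kN$. Then*
$$\Delta^*_{\mathbf n}\le C\big\{(nb^\omega)^{-1/2}+n^{-(a-k)/(2a+1)}\big\},\tag{5}$$
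$$\Delta_{\mathbf n}\le C\big\{(nb^\omega)^{-1/2}+b^{1-2/a}+n^{-(a-k)/(2a+1)}\big\}.\tag{6}$$

When $a<6$, these bounds need not tend to zero for very narrow bins. The next theorem covers all bin widths.

**Theorem 2.** *Under the assumptions of Theorem 1, there is $\gamma=\gamma(N,\theta,k)>0$ such that $\Delta_{\mathbf n}\le C(\lambda^{-1/2}+b^\gamma)$.*

**Theorem 3.** *Assume (A1) and (A2).*

1) *If (2) holds, then $\Delta_{\mathbf n}\le C\tau_{\mathbf n}$, where*
$$\tau_{\mathbf n}=\lambda^{-1/2}+\min\big\{b^{1-2/a},\,(nb^{2a-1})^{1/(2a+2)}\big\}.$$

2) *If $h\equiv1$ and the field is strictly stationary, then $\Delta_{\mathbf n}\le C(\lambda^{-1/2}+b^{1-1/a})$.*

For the lower bounds, fix $f$, $x$, $\theta$ and $k$, and take $M$ and $K$ sufficiently large. Let $\mathcal P_2\subset\mathcal P_3$ be the classes of fields with marginal density $f$ that satisfy (A1) and (A2) with (2) and (3), respectively. A superscript $s$ denotes the strictly stationary subclass. The suprema below are taken for each $\mathbf n$, so the extremal field may depend on $\mathbf n$.

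**Theorem 4.**

1) *For the independent field, $\min\{\Delta_{\mathbf n},\Delta^*_{\mathbf n}\}\ge c\lambda^{-1/2}$. Moreover, $\sup_{\mathcal P_2^s}\Delta_{\mathbf n}\ge c\tau_{\mathbf n}$.*

2) *We have $\sup_{\mathcal P_3^s}\Delta_{\mathbf n}\ge c\min\{1,n^{k-a}\}$.*

3) *If $a>k$, then $\sup_{\mathcal P_3}\Delta_{\mathbf n}\ge cn^{-(a-k)/(2a+1)}$.*

*Parts 2 and 3 also hold for $\Delta^*_{\mathbf n}$.*

**Corollary 1.**

1) *We have $\sup_{\mathcal P_3}\Delta_{\mathbf n}\to0$ if and only if $\theta>kN$. The same holds for $\mathcal P_3^s$.*

2) *Let $a>k$. Suppose that $a\ge6$, or that $a>3$ and $nb^{8/3}\ge1$. Then*
$$\sup_{\mathcal P_3}\Delta_{\mathbf n}\asymp\lambda^{-1/2}+b^{1-2/a}+n^{-(a-k)/(2a+1)}.$$
*For $a\ge6$, the same holds for $\Delta^*_{\mathbf n}$ without the middle term.*

3) *For all $a>2$, the suprema of $\Delta_{\mathbf n}$ over $\mathcal P_2$ and over $\mathcal P_2^s$ have exact order $\tau_{\mathbf n}$.*

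4) *Let $b\asymp n^{-1/5}$. Then $\sup_{\mathcal P_3}\Delta^*_{\mathbf n}=O(n^{-2/5})$ if and only if $\theta\ge(5k+2)N$.*

**Remark 1.** Take $b\asymp n^{-1/5}$. The exponent in (4) is then less than $2/(5(1+3N))\le1/10$. Under (3), the result of [1] requires $a>5k+3/2$. Throughout that range, (6) gives the larger exponent $(a-2)/(5a)$, which is optimal even for stationary fields. For stationary fields with $h\equiv1$, Theorem 3 gives an exponent above $1/10$ for every $\theta>2N$.

**Remark 2.** A bound for $\Delta_{\mathbf n}$ must contain a term that accounts for the variance. For independent observations with $f$ constant near $x$, we have $\operatorname{Var}S_{\mathbf n}=1-bf(x)^2/\sigma_{\mathbf n}^2$, and hence $\Delta_{\mathbf n}\ge cb-C\lambda^{-1/2}$. Thus (4) cannot hold as stated in [1] when $\nu<1/(6N+3)$ and $\varepsilon$ is small. The $o(1)$ variance error in equation (41) of [1] is missing from the final bound there.

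## 3. Lemmas

We use the classical Berry-Esseen theorem, the characteristic function estimate behind it, and Esseen's inequality
$$d(U,Z)\le C\int_0^T|Ee^{itU}-e^{-t^2/2}|\,\frac{dt}t+\frac CT;$$
see [18]. If $\psi$ is continuous with total variation $V(\psi)$, integration by parts gives
$$|E\psi(U)-E\psi(U')|\le V(\psi)\,d(U,U').\tag{7}$$

**Lemma 1.** *Let $\xi$ and $\eta$ be real functions of $(X_i)_{i\in S}$ and $(X_i)_{i\in S'}$, and put $\alpha=\alpha(S,S')$.*

1) *([15], Section 1.2.2) We have $|\operatorname{Cov}(\xi,\eta)|\le4\alpha\|\xi\|_\infty\|\eta\|_\infty$ and $|\operatorname{Cov}(\xi,\eta)|\le8\alpha^{1/2}\|\xi\|_4\|\eta\|_4$.*

2) *(Bradley [16]) If the field is strictly stationary and satisfies (A2) with $h\equiv1$, then $|\operatorname{Cov}(\xi,\eta)|\le2\pi\varphi(\operatorname{dist}(S,S'))\|\xi\|_2\|\eta\|_2$.*

For finite $A\subset Z^N$, put $T_A=\sum_{i\in A}(Y_i-EY_i)$. By (A1),
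$$P(Y_i\ne0)\le Cb,\qquad P(Y_iY_j\ne0)\le Cb^2\ \ (i\ne j),\qquad EY_i^2=b\sigma_{\mathbf n}^2+O(b^2).\tag{8}$$

**Lemma 2.** *Under (A1) and (A2),*
$$ET_A^2=|A|b\sigma_{\mathbf n}^2\{1+O(b^{1-2/a})\}.$$
*If $A$ lies in a cube with $v\ge b^{-\omega}$ sites, then $ET_A^4\le C(vb)^2$.*

*Proof.* By (8) and Lemma 1, $|\operatorname{Cov}(Y_i,Y_j)|\le C\min\{b^2,|i-j|^{-\theta}\}$ for $i\ne j$. The sum over $j\neq i$ is $O(b^{2-2/a})$. This proves the first claim, and with it Proposition 1.

Consider the joint cumulant of $Y_{i_1},\dots,Y_{i_4}$, where the four sites have diameter $r$. By (8), it is $O(b)$ if $r=0$ and $O(b^2)$ otherwise. For $r\ge1$, the sites split into two groups at distance at least $r/3$. Every mixed moment factors across these groups up to $O(r^{-\theta})$, so the cumulant is also $O(r^{-\theta})$. For given $i_1$, at most $Cr^{3N-1}$ quadruples have diameter $r$. Hence
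$$ET_A^4\le C(vb)^2+Cvb+Cv\sum_{1\le r\le v^{1/N}}r^{3N-1}\min\{b^2,r^{-\theta}\}.$$
The sum is $O(b^{2-6/a})$ for $a>3$, $O(\log v)$ for $a=3$, and $O(v^{3-a})$ for $a<3$. In each case it is $O(vb^2)$ when $v\ge b^{-\omega}$. ∎

**Lemma 3.** *Let $EW^2\le C_0$ and $0<\delta\le1$. Let $Q(t)\ge0$ be a random function that vanishes for $|t|>\sqrt\delta$ and satisfies*
$$\int EQ(t)\,dt\le C_0\delta,\qquad\sup_t\operatorname{Var}Q(t)\le C_0\delta^2.$$
*Suppose that*
$$|E[Wg(W)-g'(W)]|\le\tau+E\int|g''(W+t)|Q(t)\,dt\tag{9}$$
*whenever $|g|\le1$, $|g'|\le1$ and $g'$ is locally absolutely continuous. Then $d(W,Z)\le C(\tau+\delta)$, where $C$ depends only on $C_0$.*

*Proof.* Put $D=d(W,Z)$ and take $\epsilon\ge\delta$. Let $\chi(u)=\epsilon^{-1}\int_z^{z+\epsilon}\mathbf 1(u\le y)\,dy$. The bounded solution of $g'(u)-ug(u)=\chi(u)-E\chi(Z)$ is an average of the solutions for half-lines. Hence $|g|,|g'|\le1$ ([17], Lemma 2.3). Differentiating the equation gives
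$$|g''(u)|\le1+|u|+\epsilon^{-1}\mathbf 1(z\le u\le z+\epsilon)\quad\text{a.e.}$$
Since $P(z\le W+t\le z+\epsilon)\le\epsilon+2D$, for $|t|\le1$ we have
$$E|g''(W+t)|\le C(1+D/\epsilon),\qquad\|g''(W+t)\|_2\le C\delta^{-1/2}(1+D/\epsilon).$$
Write $Q=EQ+(Q-EQ)$ and apply the Cauchy-Schwarz inequality to the second part. The last term of (9) is then at most $C\delta(1+D/\epsilon)$. Taking the supremum over $z$ gives
$$D\le\epsilon+\tau+C\delta(1+D/\epsilon).$$
Now choose $\epsilon=\max\{1,2C\}\delta$. ∎

The lower bounds use Hoeffding's decomposition [19]. A square integrable function of independent variables is an orthogonal sum $F=\sum_AF_A$, where
$$F_A=\sum_{B\subset A}(-1)^{|A\setminus B|}E(F\mid X_B),\qquad E(F\mid X_B)=\sum_{A\subset B}F_A.$$
Here $X_B=(X_i)_{i\in B}$, and $|A|$ is called the order of $F_A$.

**Lemma 4.** *Let $F$ be a symmetric function of $v$ independent, identically distributed variables. Suppose that $|F|\le1$ and that $F$ has no components of order less than $p$. Then $E|E(F\mid X_B)|\le(|B|/v)^{p/2}$.*

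*Proof.* Components of equal order have equal norms, and $\binom{|B|}j\le(|B|/v)^j\binom vj$. Hence $\|E(F\mid X_B)\|_2^2\le(|B|/v)^p\|F\|_2^2$. ∎

## 4. Proofs

**Proof of Theorem 1.** Let $q$ be the least positive integer such that
$$m=q^N\ge\max\{b^{-\omega},\,n^{(2k+1)/(2a+1)}\},$$
and put $\delta=(m/n)^{1/2}$. Then $n^km^{-a}\le\delta$. By Proposition 1, it suffices to prove $\Delta^*_{\mathbf n}\le C\delta$, and we may assume $\delta\le1$. Write $W=S^*_{\mathbf n}$ and $W_A=T_{A\cap\Lambda}/\|T_\Lambda\|_2$.

*Step 1: dyadic decomposition.* Take nested grids of cubes of side $2^jq$, $j\ge0$, anchored at $(1,\dots,1)$. Let $\mathcal D_j$ be the set of cubes of level $j$ that meet $\Lambda$. Let $J$ be the first level at which a single cube contains $\Lambda$. Fix $\kappa$ with $N<\kappa<\theta/2$, and put
$$\delta_j=2^{Nj/2}\delta,\qquad y_j=2^{\kappa j}.$$
For $j\le J$, we have $\delta_j\le C$ and $|\mathcal D_j|\le C\delta_j^{-2}$.

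For $B\in\mathcal D_j$, let $B^+$ be its parent, and let $B^*$ be the union of $B$ and its neighbours of the same level. Put $\widehat B=(B^+)^*$ and
$$V_B=W-W_{B^*},\qquad U_B=V_B-V_{B^+}=W_{\widehat B\setminus B^*},\qquad R_B=|W_B|+|W_{B^*}|+|U_B|.$$
Lemma 2 gives $\|R_B\|_4\le C\delta_j$.

Let $g$ satisfy $|g'|\le1$. Since $V_B=0$ at level $J$ and $EW=0$, telescoping yields
$$E[Wg(W)]=\sum_{B\in\mathcal D_0}EW_B[g(W)-g(V_B)]+\sum_{j<J}\sum_{B\in\mathcal D_j}EW_B[g(V_B)-g(V_{B^+})].\tag{10}$$

We use (3) in two ways. First, for $B\in\mathcal D_j$,
$$\alpha(B\cap\Lambda,\Lambda\setminus B^*)\le Cn^k(2^jq)^{-\theta}\le C\delta2^{-\theta j}.\tag{11}$$
Second, suppose that $|S|,|S'|\le C2^{Nj}m=Cn\delta_j^2$ and $\operatorname{dist}(S,S')\ge cr2^jq$. Since $k\ge1$ and $2\kappa<\theta$,
$$\alpha(S,S')\le C\delta_j^{2k}\delta2^{-\theta j}r^{-\theta}\le C(\delta_j/y_j)^2r^{-\theta}.\tag{12}$$

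*Step 2: the bounded parts.* For $B\in\mathcal D_j$, set $W_B'=W_B\mathbf 1(|W_B|\le y_j\delta_j)$ and
$$F_B=W_B-(W_B'-EW_B')\mathbf 1(|U_B|\le y_j\delta_j).$$
Replacing $W_B$ by $F_B$ in a term of the double sum in (10) changes that term by
$$\operatorname{Cov}\big(W_B',\,[g(V_B)-g(V_{B^+})]\mathbf 1(|U_B|\le y_j\delta_j)\big).$$
Both arguments are bounded by $y_j\delta_j$, and the second depends only on sites in $\Lambda\setminus B^*$. By (11), the total change is at most $C\delta\sum_jy_j^22^{-\theta j}\le C\delta$.

Give each term of the first sum in (10) the weight $\Gamma=W_BW_{B^*}$, and each term of the double sum the weight $\Gamma=F_BU_B$. Then
$$E[Wg(W)]=\sum E[\Gamma\,\overline{g'}]+O(\delta).\tag{13}$$
The sum runs over all terms. In each term, $\overline{g'}$ is the mean of $g'$ over a subinterval of $[W-R_B,W+R_B]$. Taking $g(u)=u$ gives
$$\sum E\Gamma=1+O(\delta).\tag{14}$$

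*Step 3: estimates for the weights.* Put $\Gamma^\flat=\Gamma\mathbf 1(R_B\le\sqrt\delta)$. We claim that every term with $B\in\mathcal D_j$ satisfies
$$|\Gamma^\flat|\le C\delta,\qquad\|\Gamma^\flat\|_2\le\frac{C\delta_j^2}{y_j},\qquad E|\Gamma-\Gamma^\flat|\le\frac{C\delta_j^4}{y_j\delta}.\tag{15}$$
For the first sum, $j=0$ and $|\Gamma|\le R_B^2$, so (15) follows from $\|R_B\|_4\le C\delta$.

For the double sum, put $L_B=\max\{|W_B|,|U_B|\}$ and $z_j=\max\{y_j\delta_j,\sqrt\delta\}$. Since $EW_B=0$, we have $|EW_B'|\le C\delta_jy_j^{-3}$. Hence $|\Gamma|\le\Gamma_1+\Gamma_2$, where
$$\Gamma_1=|W_BU_B|\mathbf 1(y_j\delta_j<L_B\le\sqrt\delta)+C\delta_jy_j^{-3}|U_B|,\qquad\Gamma_2=|W_BU_B|\mathbf 1(L_B>z_j).$$
The variables $W_B$ and $U_B$ depend on sets to which (12) applies with $r=1$. Bound each indicator by a sum of two products, according to which of $|W_B|$ and $|U_B|$ exceeds the threshold. The two inequalities in Lemma 1(1) give, respectively,
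$$E\Gamma_1^2\le C\delta_j^4y_j^{-2}+C\delta^2(\delta_j/y_j)^2\le C\delta_j^4y_j^{-2},$$
$$E\Gamma_2\le C\delta_j^5z_j^{-3}+C\delta_j^2(\delta_j/y_j)\le C\delta_j^4/(y_j\delta).$$
On $\{R_B\le\sqrt\delta\}$, we have $\Gamma_2=0$ and $\Gamma_1\le C\delta$. Moreover,
$$E\Gamma_1\mathbf 1(R_B>\sqrt\delta)\le\delta^{-1}\|\Gamma_1\|_2\|R_B\|_4^2\le C\delta_j^4/(y_j\delta).$$
This proves (15).

*Step 4: summation.* Because $\kappa>N$, (15) gives
$$\sum E|\Gamma-\Gamma^\flat|\le C\sum_j\frac{\delta_j^2}{y_j\delta}\le C\delta,\qquad\sum E|\Gamma^\flat|R_B\le C\sum_j\frac{\delta_j}{y_j}\le C\delta.\tag{16}$$

Attach to each term a variable $\Theta$ that depends only on sites in $\widehat B\cap\Lambda$ and satisfies $|\Theta|\le|\Gamma^\flat|$. Within level $j$, bound covariances by the Cauchy-Schwarz inequality when the cubes are fewer than $20$ grid steps apart, and by (12) otherwise. The sum of the $\Theta$ at that level has variance at most
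$$C\delta_j^{-2}\{\delta_j^4y_j^{-2}+\delta^2(\delta_j/y_j)^2\}\le C(\delta_j/y_j)^2.$$
Minkowski's inequality over the levels now gives $\operatorname{Var}(\sum\Theta)\le C\delta^2$.

With (14) and (16), this yields $E|\sum\Gamma^\flat-1|\le C\delta$. Together with (16), it also shows that
$$Q(t)=\sum|\Gamma^\flat|\mathbf 1(|t|\le R_B)$$
meets the requirements of Lemma 3. Finally, $|\overline{g'}-g'(W)|\le\int_{-R_B}^{R_B}|g''(W+t)|\,dt$. Hence (13) implies (9) with $\tau=C\delta$, and Lemma 3 gives $\Delta^*_{\mathbf n}\le C\delta$. ∎

**Proof of Theorem 2.** We apply Bernstein's blocking a bounded number of times. Let $A$ be either $\Lambda$ or a cube, with $v=|A|\ge b^{-1}$. Let $\phi_A$ be the characteristic function of $\xi_A=T_A/(\sigma_{\mathbf n}\sqrt{vb})$. By Lemma 2, $|\phi_A(t)-1|\le Ct^2$.

Put $\eta_0=(a-k)/(3N+6\theta+1)$ and let $0<\eta\le\eta_0$. Pack $A$ with a regular array of cubes of side $\lfloor v^{1/N-3\eta}\rfloor$, separated by corridors of width $\lceil v^{1/N-6\eta}\rceil$. Each cube has $m\asymp v^{1-3N\eta}$ sites, and $O(v^{1-3\eta})$ sites remain uncovered. By repeated use of Lemma 1, the characteristic function of the sum over the cubes differs from the product of their characteristic functions by at most
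$$Cv^{3N\eta}v^kv^{-a+6\theta\eta}\le Cv^{-\eta}.\tag{17}$$

First let $v\le b^{-1-\eta_0}$ and take $\eta=\eta_0$, so that $vb\le v^{\eta_0}$. With probability $1-O(v^{-2\eta_0})$, all uncovered sites have $Y_i=0$. By (8), each cube $B$ satisfies
$$E\exp\Big(it\sum_{j\in B}Y_j\Big)=1+m(Ee^{itY_0}-1)+O(m^2b^2)$$
uniformly in $t$. These errors sum to $O(vmb^2)=O(v^{-\eta_0})$. The same estimates hold for the independent field, so $\phi_A$ is uniformly within $Cb^{\eta_0}$ of its counterpart for that field. Esseen's inequality with $T=c\sqrt{vb}$ gives
$$d(\xi_A,Z)\le C\{(vb)^{-1/2}+b+b^{\eta_0}\log(1/b)\}\le C(vb)^{-1/2}.\tag{18}$$
This proves the theorem for $n\le b^{-1-\eta_0}$.

Now fix $\eta\le\eta_0$ so small that $(1+\eta_0)(1-3N\eta)>1+\eta_0/2$. Suppose that, for some $s\ge1+\eta_0$ and $\gamma>0$,
$$d(\xi_A,Z)\le Cb^\gamma\quad\text{whenever }b^{-1-\eta_0/2}\le|A|\le b^{-s}.\tag{19}$$
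By (18), this holds for $s=1+\eta_0$.

Let $b^{-s}<v\le b^{-s/(1-3N\eta)}$. Then (19) applies to each cube $B$ of the packing. With $L=\log(1/b)$, it gives $E\xi_B^2\mathbf 1(|\xi_B|\le L)\ge1-CL^2b^\gamma-Cb$. Together with Lemma 2, this shows that, for some $\gamma_1>0$,
$$|E\xi_B^2-1|+E\xi_B^2\mathbf 1(|\xi_B|>L)\le Cb^{\gamma_1}.$$
Taylor's formula then gives
$$\big|\phi_B(t\sqrt{m/v})-e^{-t^2m/(2v)}\big|\le C(1+t^4)\frac mv\big(b^{\gamma_1}+L\sqrt{m/v}\big).$$
The uncovered sites contribute $O(v^{-3\eta/2})$ to $\xi_A$ in $L^2$. Using (17), we obtain $|\phi_A(t)-e^{-t^2/2}|\le C(1+t^4)b^{\gamma_2}$ for some $\gamma_2>0$. Esseen's inequality with $T=b^{-\gamma_2/5}$ gives $d(\xi_A,Z)\le Cb^{\gamma_2/5}$.

Thus (19) extends from $s$ to $s/(1-3N\eta)$, with a new positive exponent. A number of steps independent of $b$ covers all $n\le b^{-2\omega}$. For $n>b^{-2\omega}$, every term in (6) is bounded by a positive power of $b$. ∎

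**Proof of Theorem 3.** Put $W=S_{\mathbf n}$, $\delta=(\sigma_{\mathbf n}\sqrt\lambda)^{-1}$ and $\zeta_i=\delta Y_i\in[0,\delta]$. Let $g$ be as in Lemma 3. Since $\sum_i(E\zeta_i)^2=O(b)$,
$$E[Wg(W)]=\sum_{i\in\Lambda}E\zeta_i[g(W)-g(W-\zeta_i)]+\sum_{i\in\Lambda}\operatorname{Cov}(\zeta_i,g(W-\zeta_i))+O(b).\tag{20}$$

Let $Q_0=\sum_i\zeta_i^2$. By (8), $EQ_0=1+O(b)$. The covariance estimate in Lemma 2 applies equally to the $Y_i^2$, and gives $\operatorname{Var}Q_0\le C\delta^2$. With $Q(t)=Q_0\mathbf 1(|t|\le\delta)$, the first sum in (20) therefore differs from $Eg'(W)$ by at most
$$C(b+\delta)+E\int|g''(W+t)|Q(t)\,dt.$$

For the second sum, subtract the remaining $\zeta_j$ from $W-\zeta_i$ one at a time, in order of increasing $|i-j|$. This writes $g(W-\zeta_i)$ as a constant plus increments $D_{ij}$. Here $|D_{ij}|\le\zeta_j$, and $D_{ij}$ depends only on sites at distance at least $|i-j|$ from $i$. Under (2), Lemma 1 and (8) give
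$$|\operatorname{Cov}(\zeta_i,D_{ij})|\le C\lambda^{-1}\min\{b^2,|i-j|^{-\theta}\}.\tag{21}$$
The sum over $i$ and $j$ is $O(b^{1-2/a})$.

Alternatively, stop subtracting at distance $q$ and use $|g|\le1$ for the remainder. This gives the bound $C(bq^N+n\lambda^{-1/2}q^{-\theta})$. For $q^N\asymp(\sqrt\lambda/b^2)^{1/(a+1)}$, it is $O((nb^{2a-1})^{1/(2a+2)})$. Both bounds dominate $b$, so Lemma 3 proves part 1.

In part 2, Lemma 1(2) allows us to replace $|i-j|^{-\theta}$ in (21) by $b|i-j|^{-\theta}$. The sum becomes $O(b^{1-1/a})$. ∎

**Proof of Theorem 4.** Let $I$ be one of the bins $I_l,I_{l+1}$ whose weight $w_*$ is at least $1/2$, and let $p_I=\int_If\asymp b$. The symbol $E_0$ denotes expectation for the independent field, which belongs to all four classes.

*Part 1, independent field.* Let $W$ be $S_{\mathbf n}$ or $S^*_{\mathbf n}$. Its third cumulant satisfies $\kappa_3\asymp\lambda^{-1/2}$. For fixed $t$, expansion of the characteristic function gives
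$$E_0\sin(tW)=-\kappa_3t^3e^{-t^2/2}/6+o(\lambda^{-1/2}).$$
Also $|E_0\sin(tW)|\le C\lambda^{-1/2}|t|^3$ for all $t$, because $|\operatorname{Im}z^n|\le n|\operatorname{Im}z|$ when $|z|\le1$. Integrate against $te^{-t^2/2}/\sqrt{2\pi}$. Dominated convergence gives $|E_0We^{-W^2/2}|\ge c\lambda^{-1/2}$, and (7) proves the first claim.

*Part 1, clustered field.* Let $m=q^N$ be the largest $N$th power not exceeding $\min\{b^{-2/a},(\sqrt\lambda/b^2)^{1/(a+1)}\}$. Put
$$u=bm,\qquad\beta=b^2m^a\le1,\qquad H=\beta m,\qquad\rho=m^{-a}/H.$$
Then $u\to0$, $b=o(u)$, $H\to\infty$, $H\le\sqrt\lambda$ and $m^{-a}=bu/H$. Also $\tau_{\mathbf n}\asymp\lambda^{-1/2}+u$.

Declare each $z\in Z^N$ a seed, independently, with probability $\rho$. A seed $z$ marks each site of $z+\{0,\dots,q-1\}^N$ independently with probability $\beta$. A given site is marked with some probability $\epsilon\le m^{-a}=o(b)$. Take two independent i.i.d. fields $X^1$ and $X^0$, independent of the marks, with densities
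$$f\mathbf 1_I/p_I\qquad\text{and}\qquad f\,(1-\epsilon\mathbf 1_I/p_I)/(1-\epsilon).$$
Let $X_i=X_i^1$ at marked sites and $X_i=X_i^0$ elsewhere. This field is stationary with marginal density $f$.

Two sites are both marked with probability at most $m^{-2a}+m\rho\beta^2\le2b^2$. Hence every pair density is at most $Cf(s)f(t)$, and (A1) holds. Sets at distance at least $q$ are independent. For disjoint $S$ and $S'$, the vector $X_S^0$ is independent of $X_{S'}$, and it differs from $X_S$ with probability at most $|S|q^{-\theta}$. By symmetry, $\alpha(S,S')\le2\min\{|S|,|S'|\}q^{-\theta}$. So the field lies in $\mathcal P_2^s$.

Let $R$ be the number of marked sites in $\Lambda$, and let $\mu=O(b)$ be the mean of $Y_i$ at an unmarked site. Given the marks, $S_{\mathbf n}$ is the sum of
$$\Xi=(w_*-\mu)(R-ER)/(\sigma_{\mathbf n}\sqrt\lambda)$$
and a centred sum of i.i.d. variables with total variance $(1-R/n)\{1+O(b+u/H)\}$. Since $ER/n=\epsilon$, the conditional Berry-Esseen theorem gives, with $Z$ independent of $\Xi$,
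$$d(S_{\mathbf n},Z+\Xi)\le C\lambda^{-1/2}+o(u).\tag{22}$$

Let $R'$ count the marks in $\Lambda$ with multiplicity, and put $\xi=(R'-ER')/\sqrt\lambda$. Different $z$ contribute independently to $R'$, so
$$E\xi^2\asymp n\rho H^2/\lambda=u,\qquad E\xi^4\le C(u^2+n\rho H^4/\lambda^2)\le Cu.$$
Using $\min\{1,\xi^2\}\ge t\xi^2-t^2\xi^4$ with a small fixed $t$, we get $E\min\{1,\xi^2\}\ge cu$.

The number $M_i$ of marks at site $i$ is binomial, and $E(M_i-1)_+^2\le EM_i(M_i-1)\le m^{-2a}$. Therefore $\operatorname{Var}(R'-R)\le Cnm^{1-2a}=o(\lambda u)$, and so $E\min\{1,\Xi^2\}\ge cu$. It follows that
$$Ee^{-Z^2/2}-Ee^{-(Z+\Xi)^2/2}=2^{-1/2}E(1-e^{-\Xi^2/4})\ge cu.$$
By (7) and (22), $\Delta_{\mathbf n}\ge cu-C\lambda^{-1/2}$ for this field. Combined with the bound for the independent field, this proves part 1.

*Part 2.* Put $\ell=\lfloor\min_jn_j/2\rfloor$, $v=\ell^N\asymp n$ and $\epsilon=\min\{1,n^{k-a}\}$. Fix an even integer $p\ge\max\{4,2k\}$. Let $V$ be the standardized number of points in $I$ among $v$ independent observations from $f$.

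A monic polynomial of degree $p$ has modulus at least $(4p)^{-p}$ outside $p$ intervals of length $1/(2p)$. By the Berry-Esseen theorem, the $L^1$ distance from $V^p$ to the polynomials in $V$ of lower degree is therefore at least $c$. By duality, there is a function $F$ of $V$ with
$$|F|\le1,\qquad E_0[FV^j]=0\ \ (0\le j<p),\qquad E_0[FV^p]\ge c.\tag{23}$$
The conditional expectation given $V$ of a function of $j$ observations is a polynomial in $V$ of degree at most $j$. Thus $F$ has no Hoeffding components of order less than $p$.

Choose seeds independently with probability $1/v$, and keep those with no other seed within distance $\ell$. The cubes $B=z+\{0,\dots,\ell-1\}^N$ of the kept seeds are disjoint. Given the seeds, let these cubes be independent, each with density $1+\epsilon F$ relative to the i.i.d. law. Let all other sites be independent with density $f$.

This field is stationary and pairwise independent, with marginal density $f$. Sets at distance more than $C\ell$ are independent. By Lemma 4, the law of $X_A$ is within total variation distance
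$$\epsilon\,E\sum_B(|A\cap B|/v)^{p/2}\le\epsilon(|A|/v)^k$$
of the i.i.d. law. Hence $\alpha(S,S')\le C(|S|+|S'|)^kn^{-a}$ for disjoint sets. Since $\ell^\theta\asymp n^a$, the field lies in $\mathcal P_3^s$.

Given the seeds, expand the density $\prod_B(1+\epsilon F(X_B))$ over the cubes that meet $\Lambda$. There are at most $C$ such cubes. A product of two or more factors $F(X_B)$ has only components of order at least $2p$, so it is orthogonal to $S_{\mathbf n}^p$. For a single factor, only products over $p$ distinct sites of $B\cap\Lambda$ contribute. Moreover,
$$E_0(Y_i-EY_i\mid\mathbf 1_I(X_i))=(w_*+O(b))(\mathbf 1_I(X_i)-p_I).$$
So (23) gives
$$E_0[F(X_B)S_{\mathbf n}^p]\ge c\binom{|B\cap\Lambda|}p\Big/\binom vp.$$
The expected number of kept cubes inside $\Lambda$ is at least $c$. Hence $ES_{\mathbf n}^p-E_0S_{\mathbf n}^p\ge c\epsilon$.

The density of $X_\Lambda$ relative to the i.i.d. law is $1+O(\epsilon)$ uniformly, and $E_0S_{\mathbf n}^{p+2}\le C$. Replacing $S_{\mathbf n}^p$ by $\min\{S_{\mathbf n}^p,L^p\}$ therefore changes the difference of expectations by at most $C\epsilon L^{-2}$. For a large fixed $L$, (7) shows that the two laws of $S_{\mathbf n}$ are at Kolmogorov distance at least $c\epsilon$. By the triangle inequality, one of the two fields has $\Delta_{\mathbf n}\ge c\epsilon/2$. The two laws have the same variance, so the argument also applies to $\Delta^*_{\mathbf n}$.

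*Part 3.* Put $m=n^{(2k+1)/(2a+1)}$ and $t=\sqrt{n/m}=n^{(a-k)/(2a+1)}$, so that $m^a/t=n^k$. By part 1, we may assume $t\le c_0\sqrt\lambda$ for a small constant $c_0$.

Fix a nonzero real Schwartz function $\Psi$ with $|\Psi|\le1/2$, whose Fourier transform is supported in $\{1\le|s|\le2\}$. Let $F=\Psi(tS_{\mathbf n})$. Write $tS_{\mathbf n}=\sum_{i\in\Lambda}\zeta_i$, where $\zeta_i=t(Y_i-EY_i)/(\sigma_{\mathbf n}\sqrt\lambda)$. Then $|\zeta_i|\le Cc_0$ and $\operatorname{Var}\zeta_i\asymp1/m$.

On $\{1\le|s|\le2\}$, the characteristic function $\phi$ of $\zeta_i$ satisfies $|\phi|\le e^{-c/m}$ and $|\phi'|+|\phi''|\le C/m$. Hence $\phi^j$ and its first two derivatives are $O(e^{-cj/m})$ there. Fourier inversion and two integrations by parts give, for $A\subset\Lambda$,
$$|E_0(F\mid X_A)|\le\frac{Ce^{-c|\Lambda\setminus A|/m}}{1+(\sum_{i\in A}\zeta_i)^2}.\tag{24}$$

Let $\widetilde F$ be $F$ minus its Hoeffding components of order at most two. By (24),
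$$\|\widetilde F-F\|_\infty\le Cn^2e^{-ct^2},$$
which decays faster than any power of $n$. Give $X_\Lambda$ the density $1+\widetilde F$ relative to the i.i.d. law, and let the sites outside $\Lambda$ be independent with density $f$. This field is pairwise independent with marginal density $f$, so (A1) holds.

To check (3), let $r=\operatorname{dist}(S,S')$ and $A=(S\cup S')\cap\Lambda$. The case $r<4$ is covered by taking $K$ large. If $r\ge4$ and either set misses $\Lambda$, the two sets are independent.

In the remaining case, some site of $\Lambda$ is at distance $\lfloor r/2\rfloor$ from $S\cap\Lambda$. The open ball of radius $\lfloor r/2\rfloor$ around that site misses $A$. Thus $|\Lambda\setminus A|\ge cr^N$, and also $r^N\le Cn$. Comparison with the i.i.d. law gives
$$\alpha(S,S')\le2E_0|E_0(\widetilde F\mid X_A)|\le2E_0|E_0(F\mid X_A)|+Cn^{-a}.$$
If $|A|<n/2$, (24) bounds this by $Cn^{-a}\le Cr^{-\theta}$. If $|A|\ge n/2$, the Berry-Esseen theorem shows that, under the i.i.d. law, $\sum_{i\in A}\zeta_i$ falls in any unit interval with probability at most $C/t$. Then (24) gives
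$$\alpha(S,S')\le Ct^{-1}e^{-cr^N/m}+Cn^{-a}\le Ct^{-1}m^ar^{-\theta}=Cn^kr^{-\theta}\le C|A|^kr^{-\theta}.$$
So the field lies in $\mathcal P_3$.

Finally, $\Psi^2\ge c$ on some interval. The Berry-Esseen theorem gives $E_0F^2\ge c/t-C\lambda^{-1/2}$. For $c_0$ small, it follows that
$$EF-E_0F=E_0[F\widetilde F]\ge c/t.$$
The total variation of $s\mapsto\Psi(ts)$ does not depend on $t$. By (7), the laws of $S_{\mathbf n}$ under this field and under the independent field are at Kolmogorov distance at least $c/t$. They have the same variance, and we conclude as in part 2. ∎

**Proof of Corollary 1.** Part 1 follows from Theorem 2 and Theorem 4(2). Part 3 follows from Theorem 3(1) and Theorem 4(1).

For part 2, note that the minimum in $\tau_{\mathbf n}$ equals $b^{1-2/a}$ when $\sqrt\lambda\ge b^{-2/a}$. This inequality holds if $a>3$ and $nb^{8/3}\ge1$. If it fails and $a\ge6$, then $b^{1-2/a}\le\lambda^{-1/2}$. In both cases $\tau_{\mathbf n}\asymp\lambda^{-1/2}+b^{1-2/a}$, so Theorem 4 gives the lower bounds. Theorem 1 gives the upper bounds, because $(nb^{6/a})^{-1/2}\le b^{1-2/a}$ when $a>3$ and $nb^{8/3}\ge1$.

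Part 4 follows from (5) and Theorem 4, since $(a-k)/(2a+1)\ge2/5$ exactly when $a\ge5k+2$, and $5k+2>6$. ∎

## 5. Conclusion

Under (A1), (A2) and the size factor $(s+t+1)^k$, the frequency polygon is uniformly asymptotically normal exactly when $\theta>kN$. This holds for every bin width with $b\to0$ and $nb\to\infty$. Above this threshold, the worst-case rate is determined up to constants when $\theta\ge6N$. For the optimal bin width it is determined when $\theta>3N$. Under the size factor $\min\{s,t\}$, it is determined for all $\theta>2N$.

Three points are not settled here. The first is the exact rate under (3) outside the range of Corollary 1(2). The second is whether stationarity improves the term $n^{-(a-k)/(2a+1)}$. The third is the best rate in the smaller class $h\equiv1$.

## References

[1] Yang, S.C., Yang, X., Xing, G.D. and Li, Y.M. (2018) The Rate of Asymptotic Normality of Frequency Polygon Density Estimation for Spatial Random Fields. *Open Journal of Statistics*, **8**, 962-973.

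[2] Carbon, M., Francq, C. and Tran, L.T. (2010) Asymptotic Normality of Frequency Polygons for Random Fields. *Journal of Statistical Planning and Inference*, **140**, 502-514.

[3] Neaderhouser, C.C. (1980) Convergence of Block Spins Defined on Random Fields. *Journal of Statistical Physics*, **22**, 673-684.

[4] Takahata, H. (1983) On the Rates in the Central Limit Theorem for Weakly Dependent Random Fields. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **64**, 445-456.

[5] Scott, D.W. (1985) Frequency Polygons: Theory and Application. *Journal of the American Statistical Association*, **80**, 348-354.

[6] Carbon, M. (2006) Polygone des fréquences pour des champs aléatoires. *Comptes Rendus Mathématique*, **342**, 693-696.

[7] El Machkouri, M. (2013) On the Asymptotic Normality of Frequency Polygons for Strongly Mixing Spatial Processes. *Statistical Inference for Stochastic Processes*, **16**, 193-206.

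[8] El Machkouri, M. (2014) Kernel Density Estimation for Stationary Random Fields. *ALEA*, **11**, 259-279.

[9] Chen, L.H.Y. and Shao, Q.M. (2004) Normal Approximation under Local Dependence. *Annals of Probability*, **32**, 1985-2028.

[10] Liu, T. and Austern, M. (2022) Wasserstein-p Bounds in the Central Limit Theorem under Weak Dependence. arXiv:2209.09377.

[11] Stein, C. (1972) A Bound for the Error in the Normal Approximation to the Distribution of a Sum of Dependent Random Variables. *Proceedings of the Sixth Berkeley Symposium*, **2**, 583-602.

[12] Dedecker, J. (1998) A Central Limit Theorem for Stationary Random Fields. *Probability Theory and Related Fields*, **110**, 397-426.

[13] Chen, L.H.Y. (1975) Poisson Approximation for Dependent Trials. *Annals of Probability*, **3**, 534-545.

[14] Bradley, R.C. and Pruss, A.R. (2009) A Strictly Stationary, N-Tuplewise Independent Counterexample to the Central Limit Theorem. *Stochastic Processes and Their Applications*, **119**, 3300-3318.

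[15] Doukhan, P. (1994) *Mixing: Properties and Examples*. Springer, New York.

[16] Bradley, R.C. (1993) Equivalent Mixing Conditions for Random Fields. *Annals of Probability*, **21**, 1921-1926.

[17] Chen, L.H.Y., Goldstein, L. and Shao, Q.M. (2011) *Normal Approximation by Stein's Method*. Springer, Berlin.

[18] Petrov, V.V. (1995) *Limit Theorems of Probability Theory*. Oxford University Press, Oxford.

[19] Efron, B. and Stein, C. (1981) The Jackknife Estimate of Variance. *Annals of Statistics*, **9**, 586-596.
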